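\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\vspace{1.3ex}}
\newenvironment{proof}[1][Proof]{\paradot{#1}}{\qed}
\def\eps{\varepsilon}
\def\A{{\cal A}}\def\C{{\cal C}}\def\X{{\cal X}}\def\Y{{\cal Y}}
\def\EE{\mathbb{E}}\def\RR{\mathbb{R}}
\def\ICost{\mbox{\sl ICost}}
\def\OCost{\mbox{\sl OCost}}
\def\HCost{\mbox{\sl HCost}}

\begin{document}

\title{\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Selecting Feature Markov Decision Processes\\ Takes Infinitely Many Scales
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
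\maketitle

\begin{abstract}
Feature reinforcement learning chooses a map from histories to states
by minimizing a cost computed from states, actions and rewards alone.
We study whether such a cost can find the right states. We first prove
that every criterion which ranks maps by finitely many limiting
statistics of bounded windows fails: in some finite MDP it prefers a
map that supports no optimal policy to the minimal correct map. This
covers the code lengths proposed for the purpose and every reweighting
of them. We then give a cost with infinitely many scales that uses
only the transition counts of a map and is strongly consistent. It
applies to countable classes of maps and to adaptive policies, without
stationarity or ergodicity. An agent using it is asymptotically
optimal whenever the class contains a correct map. With suffix trees
it recovers the optimal values of every finite POMDP along the
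observed history.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:Intro}

An agent with rich observations has to decide what to keep. Which
observations say something about the next reward? Which say something
about those observations, and so on backwards? Can a summary of the
past be judged on these points without modeling all that it discards?

Feature Markov Decision Processes \cite{Hut09} turn this into an
optimization problem. Each map $\Phi$ from histories to states gives
an estimated MDP and a cost. The agent keeps the cheapest map and
plans in its MDP. Ideally the cost has three properties:
\begin{enumerate}
\item It scores each map on its own, from the states, actions and
rewards. The observations are not modeled.
\item In the limit it selects a map that retains everything needed to
predict and control the rewards.
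\item Among such maps it selects a smallest one.
\end{enumerate}

Two code lengths were proposed in \cite{Hut09}: $\OCost$ codes states
and rewards, and $\ICost$ codes the rewards after summing out the
states. Sunehag and Hutter \cite{SH10} gave a consistency theory for
finite classes of bounded-memory maps. Its principle is that the code
length per symbol converges, so that an inferior map loses linearly in
the sample size and no sublinear penalty can save it. With side
information or actions, their conclusion for $\ICost$ concerns only
the law of the rewards, and they point out that useful observations
may go unused. Weighted and value-based costs followed
\cite{NSH11,DSH13}. The gap between this theory and control is still
noted in \cite{KL26}.

Our goal is to determine what it takes to have all three properties.
The first answer (Theorem \ref{thm:no}) is that the principle above
cannot deliver them for \emph{any} formula based on windows of bounded
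length. The same holds if ties are broken by finitely many further
statistics. The reason is that a map can appear to predict its own
next state better at an arbitrarily small price in predicting what
that state is for. The second answer (Theorem \ref{thm:main}) is that
a cost with infinitely many separated scales has all three properties.
To our knowledge it is the first cost of this kind proved consistent
for classes that are not nested.

Particular objectives were already known to fail, among them AIC and
MDL scores \cite{HDM13}, some mutual information objectives
\cite{RGFL21}, and latent prediction losses \cite{Gel19} in stochastic
environments \cite{Ni24,Jia24}. Those arguments examine given
formulas, whereas ours applies to all of them at once. Selection
guarantees are known for candidates that refine one another
\cite{HDM13,JKS15}. Regret bounds are known for finite and countable
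classes containing a correct map with a weakly communicating MDP
\cite{MMR11,NMRO13}. These algorithms try out the policies of the
candidates and need not identify a correct map.

Section \ref{sec:Prelim} fixes the setting. Section \ref{sec:No}
proves the impossibility theorem and shows that its restriction to
bounded windows is needed. Section \ref{sec:Cost} defines the new cost
and proves generic estimates, which Section \ref{sec:Main} combines
into the consistency theorem. Section \ref{sec:POMDP} treats POMDPs,
where no map need be correct. Section \ref{sec:Active} lets the agent
act on its choice, and Section \ref{sec:Conc} concludes.

\section{Preliminaries}\label{sec:Prelim}

We first say which maps we want to find. We then describe the
information that they retain by a sequence of vectors.

\paradot{Environments And Maps}
At step $t$ the agent takes an action $a_t$ from a set $\A$ of finite
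size $A$. It receives an observation $x_t$ from a countable set $\X$
and a reward $y_t$ from a finite set $\Y\subset[0,1]$. The history is
$h_t=h_{t-1}a_tx_ty_t$, with $h_0$ empty. An \emph{environment} is any
family of probabilities $P(x,y|h,a)$. We only consider histories that
are possible in it. A \emph{policy} is any family $\pi(a|h)$. The case
$A=1$ is prediction of $y$ with side information $x$. We fix a discount
factor $\gamma\in(0,1)$ and write $Q^*(h,a)$ for the optimal action
values.

A \emph{map} $\Phi$ sends histories to a finite set of $|\Phi|$ states,
and we put $s_t=\Phi(h_t)$. An \emph{MDP} on these states is a family
of probabilities $\theta(y,s'|s,a)$.

\begin{definition}[correct and sufficient maps]
A map $\Phi$ is correct if there is an MDP $\theta$ such that, given
any $h$ and $a$, the pair $(y,\Phi(haxy))$ has law
$\theta(\cdot|\Phi(h),a)$. A map is sufficient if some correct map is
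a function of it.
\end{definition}

\paradot{Signatures}
The hierarchy of predictions of predictions goes back to Hoover and
Keisler \cite{HK84}, and its representation by iterated kernel means
appears in \cite{Sal21}. We need a version with actions.

For a separable Hilbert space $H$ let $f(y,u)$, $y\in\Y$, $u\in H$, be
the feature map of the positive definite kernel
\[
 \langle f(y,u),f(y',u')\rangle={\bf 1}[y=y']\,e^{-\|u-u'\|^2/2}.
\]
Then $\|f(y,u)\|=1$ and $\|f(y,u)-f(y,u')\|\le\|u-u'\|$. Put
$H_0=\{0\}$, let $W_k$ be the feature space belonging to $H_{k-1}$,
and let $H_k$ be the orthogonal sum of $A$ copies of $W_k$.

\begin{definition}[signature]
Put $z_0=0$ and define $z_k(h)=(z_k(h,a))_{a\in\A}\in H_k$ by
\[
 z_k(h,a)=\sum_{x,y}P(x,y|h,a)\,f\big(y,z_{k-1}(haxy)\big).
\]
For an MDP define in the same way
$z^\theta_k(s,a)=\sum_{y,s'}\theta(y,s'|s,a)f(y,z^\theta_{k-1}(s'))$.
\end{definition}

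\begin{lemma}[what signatures determine]\label{lem:sig}
1. There are a compact set $Z_k\subset H_k$ containing all signatures
of depth $k$ and a continuous function $q_k$ on $Z_k\times\A$ such
that
\[
 |Q^*(h,a)-q_k(z_k(h),a)|\le\gamma^k/(1-\gamma)
\]
in every environment, and likewise in every MDP.
\\2. If a correct map exists, then $\Phi^*(h):=(z_1(h),z_2(h),\dots)$
is correct and is a function of every correct map. Moreover, for some
$k$ it is determined by $z_k(h)$.
\end{lemma}

\begin{proof}
1. Start with $Z_0=\{0\}$ and $q_0=0$. Consider $\nu\mapsto\int f\,d\nu$
on the weakly compact set of probability measures on
$\Y\times Z_{k-1}$. It is continuous because the kernel is. It is also
injective, by a standard argument \cite{CS10}. Indeed, the inner
product with $f(y,v)$ determines the integral of
${\bf 1}[y'=y]e^{-\|u\|^2/2}e^{\langle u,v\rangle}$ against
$d\nu(y',u)$, and the functions $e^{\langle\cdot,v\rangle}$,
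$v\in H_{k-1}$, span a dense subspace of $C(Z_{k-1})$ by the
Stone--Weierstrass theorem. Hence the map is a homeomorphism onto a
compact set. Let $Z_k$ be the $A$-fold product of that set. If $\nu$
corresponds to the component $a$ of $z\in Z_k$, put
\[
 q_k(z,a)=\int\big(y+\gamma\max_b q_{k-1}(u,b)\big)\,d\nu(y,u).
\]
This is continuous, and $q_k(z_k(h),a)$ is the optimal $k$-step value.

2. If $\Phi$ is correct with MDP $\theta$, induction gives
$z_k(h)=z_k^\theta(\Phi(h))$. So $\Phi^*$ is a function of $\Phi$ and
has finite range. By part 1, $z_{k+1}(h,a)$ determines the law of
$(y,z_k(haxy))$. It follows by induction that $z_{k+1}(h)$ determines
$z_k(h)$. Since the range is finite, some $z_k$ determines $\Phi^*$.
Then $z_{k+1}(h,a)$ determines the law of $(y,\Phi^*(haxy))$, so
$\Phi^*$ is correct.
\end{proof}

We call $\Phi^*$ the \emph{minimal correct map}. It is the bisimulation
quotient \cite{GDG03} of the set of histories. A map is sufficient
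exactly when $\Phi^*$ is a function of it.

\section{Criteria With Finitely Many Scales}\label{sec:No}

The negative result already holds in very simple environments.

\begin{definition}[test problem, profile]
A test problem is a finite MDP with two actions and rewards in
$\{0,1\}$, whose state is the observation $x_t$. The actions are
independent and uniform, and the resulting chain is irreducible. The
empty history counts as one of the states, and the maps are functions
of the current observation.

The $m$-profile of a map consists of two stationary laws:
\\1. the law of the window $(s_0,a_1,y_1,s_1,\dots,a_m,y_m,s_m)$;
\\2. the joint law of $s_0$ and the whole sequence
$(a_t,y_t)_{t\in\mathbb Z}$.

A map is misleading if it merges two observations that have unique and
different optimal actions.
\end{definition}

No policy that acts on the current state of a misleading map is
optimal. In particular such a map is not sufficient.

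The $1$-profile determines the limit of the estimated MDP and the true
law of the rewards. It therefore determines the entropies and
cross-entropies that $\OCost$ and $\ICost$ measure, as well as the
error in forecasting rewards from a state at every horizon. The
$m$-profile also determines the losses of latent rollouts of $m$ steps.
We write $F(\Phi)$ for a function $F$ evaluated at the profile of
$\Phi$, and we order $\RR^d$ lexicographically.

\begin{theorem}[no finite number of scales suffices]\label{thm:no}
Let $m,d\ge1$ and let $F$ be any function from $m$-profiles to $\RR^d$.
There is a test problem with minimal correct map $\Phi^*$ and a
misleading map $\Phi$ such that
\[
 F(\Phi)<F(\Phi^*),\qquad\mbox{or}\qquad
 F(\Phi)=F(\Phi^*)\ \mbox{ and }\ |\Phi|<|\Phi^*|.
\]
\end{theorem}

No continuity or measurability of $F$ is assumed. We will construct
misleading maps whose profiles are those of correct maps in other test
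problems. This allows comparisons to be chained, and the chains force
$F$ to represent an order that is too large for $\RR^d$.

\paradot{Ladders}
A \emph{ladder} is a Markov chain $v_D\to v_{D-1}\to\dots\to v_0$ of
finite-valued variables, with $v_0$ uniform on $\{\pm1\}$. Values of
probability zero are discarded. It is \emph{reduced} if, for each
$i\ge1$, different values of $v_i$ give different conditional laws of
$v_{i-1}$. For $\rho\in(0,1]^D$, the \emph{sign ladder} $\Lambda(\rho)$
has all $v_i$ uniform on $\{\pm1\}$ and $\EE[v_iv_{i-1}]=\rho_i$. It is
reduced.

A ladder defines a test problem that runs in episodes of fixed length.
The observation always shows the position within the episode.
\begin{itemize}
\item An episode has stages $D,D-1,\dots,0$ of $m$ steps each. During
stage $i$ the observation shows $v_i$. The first value $v_D$ is drawn
afresh from its marginal law.
\item At the last step of a stage $i\ge1$ the two actions mean
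\emph{keep} and \emph{redraw}. Keep draws $v_{i-1}$ from its
conditional law given $v_i$. Redraw draws it from its marginal law.
\item One final step follows stage $0$. If $v_0=+1$, it shows a
uniformly random action as a hint, and the reward is $1$ exactly if
that action is taken. If $v_0=-1$, there is no hint and the reward is
a fair coin.
\end{itemize}
All other rewards are zero and all other actions have no effect. The
empty history counts as a final step without a hint. By the profile
and the size of a ladder we mean those of the identity map in its test
problem.

For a reduced ladder the identity is the minimal correct map. Indeed,
$\Phi^*$ separates different positions, since they differ in the time
until a nonzero reward is possible. It separates the three final
observations by their reward laws. Going backwards through the
episode, it then separates all values of $v_0,v_1,\dots,v_D$.

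\paradot{Moves}
A \emph{move at stage $i\ge1$} draws a new variable $v_i'$ from a
kernel depending on $(v_{i+1},v_i)$, or only on $v_D$ if $i=D$. Its
result is the ladder whose consecutive pairs have the same laws as
those of
\[
 v_D,\dots,v_{i+1},v_i',v_{i-1},\dots,v_0 .
\]
The displayed sequence itself need not be Markov. We call the move
\emph{bad} if the original ladder is reduced, its part
$v_{i-1},\dots,v_0$ is a sign ladder, and some value of $v_i'$ occurs
with positive probability together with each of the events
$\EE[v_{i-1}|v_i]>0$ and $\EE[v_{i-1}|v_i]<0$.

\begin{lemma}[a bad move is a comparison]\label{lem:move}
If a bad move takes $\Lambda$ to $\Lambda'$, then there is a test
problem in which $\Phi^*$ has the profile and size of $\Lambda$, and a
misleading map $\Phi$ has the profile and size of $\Lambda'$.
\end{lemma}

\begin{proof}
Replacing $v_i$ by the pair $(v_i,v_i')$ gives another ladder. Take its
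test problem. Erasing $v_i'$ is a correct map, whose MDP is the test
problem of $\Lambda$. As $\Lambda$ is reduced, this map is $\Phi^*$.
Let $\Phi$ erase $v_i$ instead.

We compare $\Phi$ with the identity map for $\Lambda'$, conditionally
on the position and on all actions. In both, the values shown in two
consecutive stages have the pair law of $\Lambda'$ after keep, and the
product of its marginals after redraw. A window of $m+1$ observations
meets at most two stages of an episode. If it contains the final step,
it meets no stage of that episode except stage $0$. Episodes are
independent. Hence the window laws agree. The reward of an episode is
a fair coin independent of all its ladder variables, because the hint
is uniform. The joint law of the final observation and the reward is
the same for all ladders. Hence the second parts of the profiles also
agree. The sizes clearly agree.

Let $U_j(v)$ be the largest expected reward of the episode given
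$v_j=v$. Then $U_0(+1)=1$, $U_0(-1)=1/2$ and
\[
 U_j(v)=\max\big\{\EE[U_{j-1}(v_{j-1})|v_j=v],\ \EE[U_{j-1}(v_{j-1})]\big\}.
\]
Along a sign ladder induction gives $U_j(+1)>U_j(-1)$. So at the end of
stage $i$, keep is the only optimal action if $\EE[v_{i-1}|v_i]>0$,
and redraw is the only one if this mean is negative. Discounting does
not matter since episodes have fixed length. Thus $\Phi$ is
misleading.
\end{proof}

The simplest bad move multiplies $v_i$ in a sign ladder by an
independent sign of mean $\alpha\in(0,1)$. We call it \emph{damping}.
It multiplies $\rho_i$, and $\rho_{i+1}$ if $i<D$, by $\alpha$. The
next lemma is the key step. It raises $\rho_{i+1}$ all the way to $1$
at almost no expense in $\rho_i$.

\begin{lemma}[pump]\label{lem:pump}
Let $\rho\in(0,1)^D$, $i<D$ and $0<r<\rho_i$. Finitely many bad moves
take $\Lambda(\rho)$ to a sign ladder $\Lambda(\tilde\rho)$ with
$r<\tilde\rho_i\le\rho_i$, $\tilde\rho_{i+1}=1$ and all other
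coordinates unchanged. The first of these moves changes the size.
\end{lemma}

\begin{proof}
All moves are at stage $i$. Write $\xi=v_{i+1}$, $v=v_i$,
$\zeta=v_{i-1}$ and $\tau=\rho_{i+1}$. For an even $N\ge4$ and an
integer $M\ge1$ put
\[
 p_j=\rho_i\Big(\frac{2j}N-1\Big)\quad(0\le j\le N),\qquad
 \eta=\frac{1-\tau}{4M+2(N-1)} .
\]
Rename the values $-1,+1$ of $v$ as $0,N$, and let $[\pm,j]$ be the
event $\{\xi=\pm1,v=j\}$. Initially $[+,0]$ and $[-,N]$ have mass
$(1-\tau)/4$, while $[+,N]$ and $[-,0]$ have mass $(1+\tau)/4$. We
describe a move by how much mass of each event receives each new
label. Until the last move we maintain
\begin{equation}\label{eq:mean}
 \EE[\zeta|v=j]=p_j .
\end{equation}
Every move starts from a Markov chain. Hence $\zeta$ has mean $p_j$ on
any mass taken from $[+,j]$ or $[-,j]$.

\emph{Filling.} For each sign and each $1\le j\le N-1$, give the label
$j$ to mass $\eta j/N$ of $[\pm,N]$ and to mass $\eta(1-j/N)$ of
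$[\pm,0]$. Then (\ref{eq:mean}) holds, and each new event $[\pm,j]$ has
mass $\eta$. Each of the four original events loses $\eta(N-1)/2$, so
$[+,0]$ and $[-,N]$ are left with exactly $M\eta$. The size increases.

\emph{Pumping.} Make the following move $M$ times. For $0\le j\le N-2$
relabel mass $\eta$ of $[+,j]$ as $j+1$. At the same time, for
$2\le j\le N$ relabel mass $\eta$ of $[-,j]$ as $j-1$. Each label
$1\le j\le N-1$ receives mass $\eta$ from each of its two neighbors,
and the labels $0,N$ receive nothing. Since $p_{j-1}+p_{j+1}=2p_j$,
(\ref{eq:mean}) is preserved. The net effect on the masses is to
transfer $\eta$ from $[+,0]$ to $[+,N-1]$, and $\eta$ from $[-,N]$ to
$[-,1]$. So all $M$ moves are possible, and they empty $[+,0]$ and
$[-,N]$.

\emph{Closing.} Put $v'=\xi$. Since $\xi$ and $\zeta$ are still uniform
signs, the new correlations are $\tilde\rho_{i+1}=1$ and
$\tilde\rho_i=\EE[\xi p_v]\le\rho_i$. Outside a set of mass
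$2(N-2)\eta$ we have $\xi p_v\ge\rho_i(1-2/N)$. Therefore
\[
 \tilde\rho_i\ge\rho_i(1-2/N)-4N\eta,
\]
which exceeds $r$ if first $N$ and then $M$ is large.

The intermediate ladders are reduced, because the $p_j$ are distinct
and $[+,N]$ always has more mass than $[-,N]$. Filling merges mass from
the labels $0$ and $N$, pumping from $N/2-1$ and $N/2+1$, and closing
from $1$ and $N$. In each case the two means have opposite signs, so
every move is bad.
\end{proof}

\begin{lemma}[moves generate the lexicographic order]\label{lem:lex}
If $\rho>\rho'$ lexicographically in $(0,1)^D$, then finitely many bad
moves take $\Lambda(\rho)$ to $\Lambda(\rho')$. If the first difference
is at an index $i<D$, the moves can be chosen so that one changes the
size.
\end{lemma}

\begin{proof}
We use downward induction on $i$. If $i=D$, damp. Otherwise damp stage
$i$ so that $\rho_i'<\rho_i<\rho_i'/\rho'_{i+1}$. Apply Lemma
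\ref{lem:pump} with $r=\rho_i'$. Then damp stage $i$ by
$\alpha=\rho_i'/\tilde\rho_i$, which lies in $(\rho'_{i+1},1)$. The
first $i$ coordinates now agree with $\rho'$, and the next one is
$\alpha>\rho'_{i+1}$.
\end{proof}

The last ingredient is classical. The case $d=1$ is Debreu's example
\cite{Deb54} of a preference order without a utility function.

\begin{lemma}\label{lem:debreu}
There is no strictly decreasing function from $(0,1)^{d+1}$ to
$\RR^d$, when both are ordered lexicographically.
\end{lemma}

\begin{proof}
This is clear for $d=0$. For $d\ge1$ the first component of such a
function is nonincreasing. On each slice $\{t\}\times(0,1)^d$ where it
is not constant, its values span an interval of positive length. These
intervals have disjoint interiors, so there are only countably many.
On some slice the first component is therefore constant. There the
remaining components contradict the statement for $d-1$.
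\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
Suppose there is no such test problem. Let $G(\Lambda)\in\RR^{d+1}$ be
the value of $F$ at the profile of $\Lambda$, followed by the size of
$\Lambda$. By Lemma \ref{lem:move}, $G$ never decreases along a bad
move. It therefore increases strictly along a bad move that changes
the size. Take $D=d+3$. By Lemma \ref{lem:lex}, the function
\[
 (\rho_1,\dots,\rho_{d+2})\mapsto
 G\big(\Lambda(\rho_1,\dots,\rho_{d+2},1/2)\big)
\]
is strictly decreasing. This contradicts Lemma \ref{lem:debreu}.
\end{proof}

\begin{corollary}[inconsistency]\label{cor:no}
Let $r_1(n),\dots,r_d(n)$ be positive sequences with
$r_{j+1}=o(r_j)$. Suppose that in every test problem a cost satisfies
\[
 L_n(\Phi)=\sum_{j=1}^d r_j(n)F_j(\Phi)+o(r_d(n))\quad\mbox{almost surely},
\]
where the $F_j$ are real functions of the $m$-profile. Then there are a
test problem and a positive sequence $r(n)=o(r_d(n))$ such that
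$L_n(\Phi)+|\Phi|r(n)$ almost surely prefers a misleading map to
$\Phi^*$ for all large $n$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:no}. In its first case any such $r$ will do. In
the second, $Y_n=|L_n(\Phi)-L_n(\Phi^*)|/r_d(n)\to0$ almost surely.
Choose increasing $n_j$ with
$\Pr(\sup_{n\ge n_j}Y_n>4^{-j})\le2^{-j}$, and put $r(n)=2^{-j}r_d(n)$
for $n_j\le n<n_{j+1}$. By the Borel--Cantelli lemma the penalty
eventually decides, and $|\Phi|<|\Phi^*|$.
\end{proof}

For $d=1$ and $r_1(n)=n$ we can enlarge $r$ to an increasing sublinear
sequence. So no code length whose rate depends only on a profile
selects sufficient maps for all the penalties admitted in \cite{SH10}.

\begin{remark}
Regard $(a_t,y_t)$ as the symbol to be predicted. Since the actions are
uniform, the correct maps stay the same. Theorem \ref{thm:no} thus also
holds for passive prediction with side information, with
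``insufficient'' in place of ``misleading''.
\end{remark}

\paradot{Unbounded Windows}
The bound on the window cannot be removed. To show this we reward a
forecaster for predicting its own later forecasts. That beliefs about
future beliefs can be elicited by a single payoff was shown, with a
different construction, by Chambers and Lambert \cite{CL21}.

\begin{proposition}[one scale with unbounded windows]\label{prop:long}
There is a real function $F$ of the stationary law of the whole
sequence $(a_t,y_t,s_t)$ such that in every test problem
$F(\Phi)\ge F(\Phi^*)$, with equality if and only if $\Phi$ is
sufficient.
\end{proposition}

\begin{proof}
Fix integers $K,b\ge1$ and put $\omega_k=b^{3^{K-k}}$. For
$k=K,\dots,1$ a forecaster reports at time $K-k$ a vector $g_k\in H_k$
with components of norm at most $1$. With $g_0=0$, its loss is
\[
 \sum_{k=1}^K\omega_k\big\|f(y_{K-k+1},g_{k-1})-g_k(a_{K-k+1})\big\|^2 .
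\]
Let $J_{K,b}(\Phi)\le4K\omega_1$ be the infimum of the expected loss
when the forecaster sees only $s_0,a_1,y_1,s_1,\dots$ up to the present.
The states of $\Phi^*$, with the actions and rewards, are Markov given
the full past, and reports do not affect them. By backward induction,
further information cannot lower the expected loss. Hence
$J_{K,b}(\Phi)\ge J_{K,b}(\Phi^*)$, with equality if $\Phi$ is
sufficient.

Reporting the true signatures has some expected loss
$J^\circ\ge J_{K,b}(\Phi^*)$. For arbitrary reports let $e_k^2$ be the
mean squared distance of $g_k$ from the true signature $z_k$ at time
$K-k$. With the true $z_{k-1}$ in place of $g_{k-1}$, the $k$th squared
norm would exceed its truthful value by $e_k^2/2$ in expectation, as
there are two uniform actions. Putting $g_{k-1}$ back changes this by
at most $2e_{k-1}$, since $f$ has unit norm and is $1$-Lipschitz. So
the expected loss exceeds $J^\circ$ by at least
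\[
 \sum_{k=1}^K\omega_k\Big(\frac{e_k^2}2-2e_{k-1}\Big)
 \ge\frac{b\,e_K^2}2-\sum_{k<K}\frac{2\omega_{k+1}^2}{\omega_k}
 \ge\frac{b\,e_K^2}2-\frac{2K}b .
\]
If $\Phi$ is insufficient, some $z_K$ is not a function of $s_0$. Then
$e_K$ is bounded below by a positive constant, and
$J_{K,b}(\Phi)>J_{K,b}(\Phi^*)$ for large $b$. Take
$F=\sum_{K,b}2^{-K-b}J_{K,b}/(K\omega_1)$.
\end{proof}

This criterion uses the laws of arbitrarily long blocks, and its proof
relies on uniform actions. We now return to one-step counts and allow
general policies.

\section{A Cost With Infinitely Many Scales}\label{sec:Cost}

Let $\C$ be a countable class of maps. A \emph{complexity} is an integer
function $c(\Phi)\ge|\Phi|$ such that, for all large $j$, at most
$\exp(j^{3/2})$ maps in $\C$ have $c(\Phi)\le j$. One can take
$c(\Phi)=|\Phi|$ for a finite class, and also for the class of all
finite state machines over a finite alphabet. For any enumerated class
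one can take $c(\Phi_i)=|\Phi_i|+i$.

Given $h_n$, let $\hat\theta$ be the MDP of relative frequencies of the
transitions $(s_{t-1},a_t)\to(y_t,s_t)$, $t\le n$. At unvisited pairs
$(s,a)$ use any fixed distribution. The \emph{estimated signatures} are
$u_k^\Phi(h)=z_k^{\hat\theta}(\Phi(h))$. We suppress their dependence
on $n$.

\begin{definition}[hierarchical cost]
For $n\ge3$ put $K=\lceil\frac12\log_3\ln n\rceil$ and
$w_k=n^{3^{-k-2}}$. Let
\[
 \ell_k(\Phi)=\frac1n\sum_{t=1}^n
 \big\|f\big(y_t,u^\Phi_{k-1}(h_t)\big)-u_k^\Phi(h_{t-1},a_t)\big\|^2,
\]
\[
 L_n(\Phi)=\sum_{k=1}^Kw_k\,\ell_k(\Phi),\qquad
 \HCost_n(\Phi)=L_n(\Phi)+c(\Phi).
\]
We write $\Phi_n$ for a minimizer of $\HCost_n$ over $\C$.
\end{definition}

A minimizer exists because only finitely many maps lie below any given
complexity. The loss $\ell_1$ is the squared error of predicting the
reward, and $\ell_{k+1}$ is that of predicting the reward together with
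the next prediction of depth $k$.

The cost depends only on the transition counts and on $c$. The Hilbert
spaces need not be represented, since the inner products
$G^a_k(s,\tilde s)=\langle z^{\hat\theta}_k(s,a),z^{\hat\theta}_k(\tilde s,a)\rangle$
satisfy $G_0^a=0$ and
\[
 G_k^a(s,\tilde s)=\sum_{y,i,j}\hat\theta(y,i|s,a)\,\hat\theta(y,j|\tilde s,a)\,
 e^{-\frac12\sum_b\left[G^b_{k-1}(i,i)+G^b_{k-1}(j,j)-2G^b_{k-1}(i,j)\right]}.
\]
Furthermore $\ell_k=1-\frac1n\sum_{s,a}N(s,a)G_k^a(s,s)$, where
$N(s,a)$ counts the visits to $(s,a)$. Evaluating the cost from the
counts thus takes $O(A|\Y||\Phi|^3\ln\ln n)$ operations.

\begin{definition}[exploring policy]
A policy is exploring if $\pi(a|h_{t-1})\ge\eps_t$ for all $a$, $t$ and
$h_{t-1}$, where $\eps_t=1/(A\ln\ln(t+16))$.
\end{definition}

This is no restriction when $A=1$. For the rest of the article the
policy is exploring and otherwise arbitrary. Put $\eps=\eps_n$ and
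$\sigma=3An^{-1/10}$. We will use
\begin{equation}\label{eq:scales}
 w_1=n^{1/27},\qquad w_k=w_{k+1}^3,\qquad
 w_K\ge e^{\sqrt{\ln n}/27},\qquad (3/\eps)^K=n^{o(1)} .
\end{equation}

\paradot{The Cost As A Regression}
For sequences $v=(v_1,\dots,v_n)$ in $W_k$, and for functions $u$ from
histories to $H_k$, put
\[
 |v|^2=\frac1n\sum_{t=1}^n\|v_t\|^2,\qquad
 \|u\|_n^2=\frac1n\sum_{t=0}^n\|u(h_t)\|^2 .
\]
A function $u$ gives two sequences, $\bar u_t=u(h_{t-1},a_t)$ and
$(Tu)_t=f(y_t,u(h_t))$. They satisfy
\[
 |\bar u|\le\|u\|_n,\qquad |Tu|=1,\qquad |Tu-Tu'|\le\|u-u'\|_n .
\]
Let $\Pi_\Phi$ be the orthogonal projection onto the sequences whose
$t$th entry is a function of $(\Phi(h_{t-1}),a_t)$. It averages over the
visits to each pair $(s,a)$. By the definition of $\hat\theta$,
\begin{equation}\label{eq:proj}
 \bar u_k^\Phi=\Pi_\Phi Tu_{k-1}^\Phi,\qquad
 \ell_k(\Phi)=|Tu^\Phi_{k-1}-\bar u^\Phi_k|^2=1-|\bar u_k^\Phi|^2 .
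\end{equation}
Let $\C_n$ consist of the maps in $\C$ of complexity at most
$n^{1/10}$, together with all products
$(\Phi\times\Psi)(h)=(\Phi(h),\Psi(h))$ of two such maps.

\begin{lemma}[uniform concentration]\label{lem:conc}
Almost surely, for all large $n$, all $\Gamma\in\C_n$ and all
$1\le k\le K$:
\\1. $|\Pi_\Gamma(Tz_{k-1}-\bar z_k)|\le\sigma$.
\\2. If $u(h)\in H_k$ is a function of $\Gamma(h)$ whose components
have norm at most $2$, then $\eps\|u\|_n^2\le|\bar u|^2+\sigma^2$.
\end{lemma}

\begin{proof}
We use the following inequality \cite[Theorem 3.5]{Pin94}. If a
martingale in a separable Hilbert space starts at $0$ and has
increments of norm at most $b$, then
$\Pr(\|M_n\|\ge r)\le2\exp(-r^2/(2nb^2))$. For a state $s$ of $\Gamma$
and an action $a$ consider
\begin{align*}
 M_{s,a}&=\sum_{t=1}^n{\bf 1}[\Gamma(h_{t-1})=s,\,a_t=a]
 \big(f(y_t,z_{k-1}(h_t))-z_k(h_{t-1},a)\big),\\
 M'_{s,a}&=\sum_{t=1}^n{\bf 1}[\Gamma(h_{t-1})=s]
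 \big({\bf 1}[a_t=a]-\pi(a|h_{t-1})\big).
\end{align*}
Both are martingale sums with increments of norm at most $2$. Each
exceeds $n^{3/5}$ in norm with probability at most
$2\exp(-n^{1/5}/8)$. For large $n$ the set $\C_n$ has at most
$2\exp(2n^{3/20})$ maps, each with at most $n^{1/5}$ states. By a union
bound and the Borel--Cantelli lemma, eventually none of these sums
exceeds $n^{3/5}$.

Since $\|M_{s,a}\|\le2N(s,a)$, the square of the left side in 1 is
\[
 \frac1n\sum_{N(s,a)>0}\frac{\|M_{s,a}\|^2}{N(s,a)}
 \le\frac2n\sum_{s,a}\|M_{s,a}\|\le2An^{-1/5}\le\sigma^2 .
\]
For 2, exploration gives
$\eps\,\#\{0\le t\le n:\Gamma(h_t)=s\}\le N(s,a)+2n^{3/5}$. Multiply by
$\|u(s,a)\|^2/n$ and sum over $s$ and $a$. The error term is at most
$8An^{-1/5}\le\sigma^2$.
\end{proof}

The next two lemmas hold whenever the conclusions of Lemma
\ref{lem:conc} hold. The first says that a map which can express the
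signatures also estimates them.

\begin{lemma}[accuracy]\label{lem:acc}
Let $\Gamma\in\C_n$ and $k\le K$. Suppose that for each $1\le j\le k$
there is a function $g_j$ of $\Gamma(h)$, with components of norm at
most $1$, such that $\|g_j-z_j\|_n\le\delta$. Then
$\|u_k^\Gamma-z_k\|_n\le(3/\eps)^k(\delta+\sigma)$.
\end{lemma}

\begin{proof}
Put $e_j=\|u_j^\Gamma-z_j\|_n$, so that $e_0=0$. By (\ref{eq:proj}),
\[
 \bar u_j^\Gamma-\bar g_j=\Pi_\Gamma(Tu^\Gamma_{j-1}-Tz_{j-1})
 +\Pi_\Gamma(Tz_{j-1}-\bar z_j)+\Pi_\Gamma(\bar z_j-\bar g_j).
\]
This has norm at most $e_{j-1}+\sigma+\delta$. Part 2 of Lemma
\ref{lem:conc} gives
$\|u_j^\Gamma-g_j\|_n\le\eps^{-1/2}(e_{j-1}+2\sigma+\delta)$. Hence
$e_j\le\eps^{-1}(e_{j-1}+2\sigma+2\delta)$, and the claim follows by
induction.
\end{proof}

The second lemma is where the scales are used. A map can lower
$\ell_{k+1}$ by distorting its predictions of depth $k$, as the pump
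does. The gain is linear in the distortion and the loss in $\ell_k$ is
only quadratic. The relation $w_k=w_{k+1}^3$ makes the net profit
vanish.

\begin{lemma}[refinement]\label{lem:ref}
Let $\Gamma\in\C_n$ and let $\Phi$ be a function of $\Gamma$. Then
\[
 L_n(\Phi)-L_n(\Gamma)\ge\frac\eps2\sum_{k=1}^Kw_k\|u_k^\Phi-u_k^\Gamma\|_n^2-o(1),
\]
where the $o(1)$ does not depend on the maps or on the data.
\end{lemma}

\begin{proof}
Put $e_k=\|u_k^\Phi-u_k^\Gamma\|_n$, so that $e_0=0$. The sequence
$\bar u_k^\Phi$ lies in the range of $\Pi_\Gamma$. By Pythagoras'
theorem and Lemma \ref{lem:conc},
\[
 |Tu^\Gamma_{k-1}-\bar u_k^\Phi|^2
 =\ell_k(\Gamma)+|\bar u_k^\Gamma-\bar u_k^\Phi|^2
 \ge\ell_k(\Gamma)+\eps e_k^2-\sigma^2 .
\]
Both $Tu^\Gamma_{k-1}$ and $Tu^\Phi_{k-1}$ have norm $1$. So the left
side equals
\[
 \ell_k(\Phi)+2\langle Tu^\Phi_{k-1}-Tu^\Gamma_{k-1},\bar u_k^\Phi\rangle
 \le\ell_k(\Phi)+2e_{k-1}.
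\]
Thus $\ell_k(\Phi)-\ell_k(\Gamma)\ge\eps e_k^2-2e_{k-1}-\sigma^2$.
Multiply by $w_k$, sum over $k$, and use for $1\le k<K$ that
\[
 2w_{k+1}e_k\le\frac\eps2w_ke_k^2+\frac{2w_{k+1}^2}{\eps w_k}
 =\frac\eps2w_ke_k^2+\frac2{\eps w_{k+1}} .
\]
This proves the inequality with error at most
$Kw_1\sigma^2+2K/(\eps w_K)$, which tends to zero by
(\ref{eq:scales}).
\end{proof}

\section{The Main Result For Map Selection}\label{sec:Main}

Without ergodicity, a map may be wrong only on histories that the
agent rarely or never meets. We therefore measure insufficiency along
the data, by the \emph{defect}
\[
 d_n(\Phi)=\min_g\frac1n\#\{0\le t\le n:\ g(\Phi(h_t))\ne\Phi^*(h_t)\}.
\]
Let $\hat Q_n(h,a)$ be the optimal action value at state $\Phi_n(h)$ in
the estimated MDP of $\Phi_n$.

\begin{theorem}[consistency of $\HCost$]\label{thm:main}
Consider any environment, any exploring policy and any countable class
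that contains a sufficient map. Let $\Psi$ be a sufficient map of least
complexity in the class. Almost surely the following hold.
\begin{enumerate}
\item $c(\Phi_n)\le c(\Psi)$ for all large $n$.
\item $d_n(\Phi_n)=O(n^{-\alpha})$, where $\alpha>0$ depends only on the
environment.
\item $\|u_k^{\Phi_n}-z_k\|_n\to0$ for every $k$, and
\begin{equation}\label{eq:Q}
 \frac1n\sum_{t=0}^n\max_a|\hat Q_n(h_t,a)-Q^*(h_t,a)|\to0 .
\end{equation}
\item If every insufficient map in the class has defect at least
$n^{-o(1)}$, then for all large $n$ the map $\Phi_n$ is sufficient and
of least complexity among the sufficient maps. If also
$c(\Phi)=|\Phi|$ and $\Phi^*\in\C$, then eventually $\Phi_n=\Phi^*$ up
to the names of the states.
\end{enumerate}
\end{theorem}

The condition in 4 holds whenever each possible pair
$(\Phi(h),\Phi^*(h))$ recurs with positive frequency. In particular it
holds in all test problems.

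\begin{proof}
Let $n$ be large. Since $0\le\ell_k\le1$, comparison with $\Psi$ gives
$c(\Phi_n)\le Kw_1+c(\Psi)\le n^{1/10}$. So $\Psi$ and
$\Gamma=\Phi_n\times\Psi$ belong to $\C_n$. Both are sufficient, and
Lemma \ref{lem:acc} with $\delta=0$ gives
\begin{equation}\label{eq:both}
 \max_{k\le K}\big(\|u_k^\Psi-z_k\|_n+\|u_k^\Gamma-z_k\|_n\big)
 \le n^{-1/10+o(1)} .
\end{equation}
By (\ref{eq:proj}),
$|\ell_k(\Psi)-\ell_k(\Gamma)|\le2\|u_k^\Psi-u_k^\Gamma\|_n$. As
$w_k\le n^{1/27}$, we obtain $L_n(\Psi)=L_n(\Gamma)+o(1)$. The
minimality of $\Phi_n$ now yields
\[
 L_n(\Phi_n)+c(\Phi_n)\le L_n(\Gamma)+c(\Psi)+o(1).
\]
Note that $\Gamma$ need not belong to $\C$. Lemma \ref{lem:ref} turns
this into
\begin{equation}\label{eq:key}
 c(\Phi_n)+\frac\eps2\sum_{k=1}^Kw_k\|u_k^{\Phi_n}-u_k^\Gamma\|_n^2
 \le c(\Psi)+o(1).
\end{equation}
Complexities are integers, so 1 follows. For each fixed $k$,
(\ref{eq:both}) and (\ref{eq:key}) give
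\begin{equation}\label{eq:rate}
 \|u_k^{\Phi_n}-z_k\|_n^2\le n^{-3^{-k-2}+o(1)} .
\end{equation}

By Lemma \ref{lem:sig} we can choose $k$ so that $z_k$ determines
$\Phi^*$. Its finitely many values are at mutual distance at least some
$\Delta>0$. Decode the state $\Phi_n(h)$ as the value nearest to
$u_k^{\Phi_n}(h)$. This errs only if
$\|u_k^{\Phi_n}(h)-z_k(h)\|\ge\Delta/2$. Hence
$d_n(\Phi_n)\le4\Delta^{-2}\|u_k^{\Phi_n}-z_k\|_n^2$, which proves 2.

The first claim of 3 follows from (\ref{eq:rate}). The function $q_k$
of Lemma \ref{lem:sig} is bounded and uniformly continuous. So the
upper limit in (\ref{eq:Q}) is at most $2\gamma^k/(1-\gamma)$ for every
$k$, and is therefore zero.

By 1, only finitely many maps are ever selected. Under the condition in
4, statement 2 eventually excludes each insufficient one. Finally, a
sufficient map with at most $|\Phi^*|$ states is a renaming of
$\Phi^*$.
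\end{proof}

\section{When No Map Is Correct}\label{sec:POMDP}

A \emph{finite POMDP} is an environment with finite $\X$ and finitely
many hidden states, in which the observation, the reward and the next
hidden state are drawn given the current hidden state and the action.
It need not have any correct map. We show that $\HCost$ remains
consistent for its signatures and values. We assume nothing about
mixing, observability or stability of the filter.

Let $\C$ be the class of all finite complete suffix trees over the
alphabet $\A\times\X\times\Y$ of events. A history is read backwards
until a leaf is reached. If it ends earlier, its state is the internal
node at which it ends. The number of nodes is a complexity, since there
are at most $2^j$ trees with $j$ nodes.

\begin{theorem}[consistency for POMDPs]\label{thm:pomdp}
For this class, statement 3 of Theorem \ref{thm:main} holds almost
surely in every finite POMDP and under every exploring policy.
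\end{theorem}

We first show that short suffixes approximate the signatures on
average. For prediction in hidden Markov models, the corresponding
information-theoretic argument is due to Sharan et al.\ \cite{SKLV18}.

\begin{lemma}[short suffixes]\label{lem:short}
Let $\Psi_n$ be the full tree of depth $D=\lceil\sqrt{\ln n}\,\rceil$.
For each fixed $k$ there are functions $g_k$ of $\Psi_n(h)$, with
components of norm at most $1$, such that almost surely
$\|g_k-z_k\|_n^2=O((\ln\ln n)^{2k}/D)$.
\end{lemma}

\begin{proof}
Let $B$ be the number of hidden states. Let $P^\circ$ be the same POMDP
started from the uniform distribution, with signatures $z_k^\circ$.
Write $h_{i,t}$ for the string of events at times $i+1,\dots,t$. Put
$g_k(h_t)=0$ for $t<D$, and otherwise
\[
 g_k(h_t)=\frac1D\sum_{j=0}^{D-1}z_k^\circ(h_{t-j,t}).
\]

Fix $i\le n$ and condition on $h_i$. Compare the true law of the future
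events with the law obtained when the same policy continues against a
fresh copy of $P^\circ$. Any distribution of the hidden state is at
most $B$ times the uniform one. So the first law is at most $B$ times
the second, and their relative entropy over any horizon is at most
$\ln B$. Put
\[
 \lambda_t=\sum_a\pi(a|h_t)\,
 \big\|P(\cdot|h_t,a)-P^\circ(\cdot|h_{i,t},a)\big\|_1 .
\]
The chain rule and Pinsker's inequality give
$\sum_{t\ge i}\EE[\lambda_t^2|h_i]\le2\ln B$.

Let $\beta^i_{k,t}=\|z_k(h_t)-z_k^\circ(h_{i,t})\|$. Since $f$ has unit
norm and is $1$-Lipschitz,
\[
 \|z_k(h_t,a)-z_k^\circ(h_{i,t},a)\|\le
 \big\|P(\cdot|h_t,a)-P^\circ(\cdot|h_{i,t},a)\big\|_1
 +\EE[\beta^i_{k-1,t+1}|h_t,a].
\]
Summing over $a$ and using exploration, we get for $t<2n$
\[
 \beta^i_{k,t}\le\eps_{2n}^{-1}\big(\lambda_t+\EE[\beta^i_{k-1,t+1}|h_t]\big).
\]
Hence $S_k=\sum_{t=i}^{2n-k}\EE[(\beta^i_{k,t})^2|h_i]$ satisfies
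$S_0=0$ and $S_k\le2\eps_{2n}^{-2}(2\ln B+S_{k-1})$. So
$S_k\le C\eps_{2n}^{-2k}$, where $C$ depends only on $k$ and $B$.

Put $X_i=\sum_{j<D}(\beta^i_{k,i+j})^2$. It lies in $[0,4AD]$ and is
determined by $h_{i+D}$. For large $n$ we have
$\EE[X_i|h_i]\le C\eps_{2n}^{-2k}$. Apply the martingale inequality to
the differences $X_i-\EE[X_i|h_i]$ within each residue class of $i$
modulo $D$, with threshold $n/D$. The failure probabilities are
summable in $n$. So almost surely, for large $n$,
$\sum_{i=0}^nX_i\le(n+1)C\eps_{2n}^{-2k}+n$. By convexity,
\[
 \|g_k-z_k\|_n^2\le\frac{AD}n+\frac1{nD}\sum_{i=0}^nX_i ,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pomdp}]
Comparison with the one-node tree gives $c(\Phi_n)\le Kw_1+1$. Also
$c(\Psi_n)=n^{o(1)}$. Let $\Gamma\in\C$ be the union of the trees
$\Phi_n$ and $\Psi_n$. Both maps are functions of $\Gamma$, and
$c(\Gamma)\le c(\Phi_n)+c(\Psi_n)$. Thus $\Gamma\in\C_n$ for large $n$.
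The minimality of $\Phi_n$ gives
$L_n(\Phi_n)-L_n(\Gamma)\le c(\Psi_n)$. For fixed $k$, Lemma
\ref{lem:ref} yields
\[
 \|u_k^{\Phi_n}-u_k^\Gamma\|_n^2\le\frac{2(c(\Psi_n)+1)}{\eps w_k}\to0,
\]
since $w_k$ is a fixed positive power of $n$. By Lemmas \ref{lem:acc}
and \ref{lem:short},
\[
 \|u_k^\Gamma-z_k\|_n=O\big((\ln\ln n)^{2k}(\ln n)^{-1/4}\big)\to0 .
\]
So the signatures converge, and (\ref{eq:Q}) follows as in Theorem
\ref{thm:main}.
\end{proof}

\section{The Active Case}\label{sec:Active}

Theorem \ref{thm:main} allows the policy to depend on the selected
maps, so it applies to an agent that acts on them. At step $n+1$ the
\emph{$\HCost$ agent} takes a uniformly random action with probability
$A\eps_{n+1}$. Otherwise it takes the first action maximizing
$\hat Q_n(h_n,\cdot)$. Its first three actions are uniform.

\begin{theorem}[asymptotic optimality]\label{thm:active}
In any environment for which the class contains a sufficient map, the
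$\HCost$ agent almost surely satisfies
\[
 \frac1n\#\big\{t\le n:\ Q^*(h_{t-1},a_t)<\max_aQ^*(h_{t-1},a)\big\}\to0 .
\]
\end{theorem}

\begin{proof}
The policy is exploring, so Theorem \ref{thm:main} applies. The greedy
rule at time $n$ consists of $\Phi_n$ and one action for each of its
states. Let $E_n$ count the histories among $h_0,\dots,h_n$ at which
this rule prescribes a suboptimal action. Since $Q^*$ takes finitely
many values, all suboptimal actions lose at least a fixed positive
amount. So (\ref{eq:Q}) gives $E_n=o(n)$.

By statement 1, only a finite number $R$ of rules is ever used. Fix one
of them, and let $j\le n$ be the last time at which it is the greedy
rule. Every mistake made by following it so far is counted in $E_j$.
The greedy steps therefore contain at most $R\max_{j\le n}E_j=o(n)$
mistakes. The number of random steps is almost surely $o(n)$ because
$\eps_t\to0$.
\end{proof}

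Optimality is measured here from the histories that the agent actually
reaches. This is why the environment may contain irreversible traps.

\section{Conclusions}\label{sec:Conc}

Feature reinforcement learning rests on the idea that a state
representation can be judged by the MDP it induces. We have shown that
this is possible: the transition counts of each map suffice to identify
the minimal correct one, and to act optimally in the limit. We have
also shown that it cannot be done by comparing code length rates, or
any finite list of limiting statistics of bounded windows. Each level
of prediction must take strict priority over the next, and there is no
bound on the number of levels.

The results have limits. The counterexamples have no common bound on
their size, and the reward lost in them may be small. The convergence
rates for $\HCost$ are slow and we have not optimized them. The cost is
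easy to evaluate, but we give no efficient way to minimize it over a
large class. For POMDPs our guarantee concerns the observed history,
and we have not proved an analogue of Theorem \ref{thm:active}.

\end{document}
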